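# Near-Minimax Goodness-of-Fit Rates in Mixture Models for Incomplete Contingency Tables

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Categorical variables are observed only in certain groups (patterns), with the same number of observations for each pattern. We study tests of the mixture model stating that the observed laws are margins of one joint law. For every fixed family of patterns, at least two of which overlap, and for arbitrary finite alphabets, we determine the minimax separation rate up to a power of the logarithm of the table size. The rate is given by a cut formula on the patterns. A related formula gives, up to one logarithm, the sample size needed to estimate the Kullback–Leibler distance to the model with small fixed error. In the 'Aspect problem' with fixed numbers $\alpha\ge2$ of players and $\beta\ge 2$ of settings, and a large number $\gamma$ of outcomes, detecting an unknown quantum law of small strength $\sigma$ takes of the order of $\gamma^\alpha/\sigma$ runs, up to a factor $\log\gamma$.

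*Key words:* Aspect problem, compatibility, Gomory–Hu tree, minimax testing, missing data

## 1. Introduction

A non-parametric mixture model is often fitted in order to find out whether it fits at all. This is so when a vector of categorical variables is never observed in full. Each observed group of variables then yields its own contingency table, and the model says that these tables are margins of a single unobserved one. In survey analysis this is the testable content of the hypothesis that data are missing completely at random. In physics it is the hypothesis of local realism.

Groeneboom *et al.* (2008) treat the latter case under the name *Aspect problem*. Their support reduction algorithm computes the maximum likelihood (ML) estimate of the mixing measure, and with it the Kullback–Leibler distance from the relative frequencies to the model. As they note, the frequencies are often replaced by their expectations. The distance is then the statistical strength of Van Dam *et al.* (2005); see also Gill (2007). We ask what can be learned from the frequencies themselves. How many observations are needed before this statistic, or any other, can tell whether the model holds?

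For tables of fixed size the likelihood ratio test goes back to Fuchs (1982), and Zhang *et al.* (2011) give an asymptotically optimal analysis of Bell experiments. The closest work on large tables is Berrett & Samworth (2023). They give a test for arbitrary patterns whose critical value grows with the total number of cells. For particular patterns they obtain better tests from facet descriptions and reduction rules. They prove optimality up to logarithmic factors for a triangle of patterns in which one variable is binary. For two samples on the same table the rate is due to Chan *et al.* (2014). To our knowledge, matching bounds for general patterns have not been available.

We give such bounds for every fixed family of patterns with some overlap, all finite alphabets and equal sample sizes $N$. Up to logarithmic factors, the smallest detectable total variation distance is, as long as it is below a constant, of order

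$$
(M_0/N)^{1/2}+I^{1/2}N^{-3/4}+I^{1/4}N^{-1/2}.
$$

Here $I$ is the size of the largest table shared by two patterns, and $M_0$ measures how much information can travel around cycles of patterns. Both can be far smaller than the number of cells. The ML statistic estimates the Kullback–Leibler distance uniformly well once $N$ is large compared with $\max(M_0,I)$, and no estimator can save more than a logarithmic factor. For the Aspect problem with many outcomes, we show that the difficulty of testing persists when the alternative is restricted to quantum laws obtained from one pair of qubits and shared randomness.

The upper bounds use a quantitative form of the extension theorem of Vorob'ev (1962). The lower bounds use priors with matching moments, as in Cai & Low (2011), Valiant & Valiant (2011), Wu & Yang (2016) and Jiao *et al.* (2018). Berrett & Samworth (2023) also use this method. What is new is a combinatorial duality that makes the two sides meet for all patterns, together with the constructions that exploit it.

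Section 2 contains the duality, the test and the general theorems. Examples, including the Aspect problem, follow in section 3. All proofs are in the Appendix.

## 2. Description of the problem and main results

Let $V$ be a finite set of variables. Variable $v$ takes values in a finite set $\mathcal X_v$ with at least two elements. Write $\mathcal X_C=\prod_{v\in C}\mathcal X_v$, with $|\mathcal X_\emptyset|=1$, and $\Theta=\mathcal X_V$. Let $\mathcal S$ be a family of $k\ge2$ distinct non-empty subsets of $V$, the *patterns*. Throughout, $c$ and $C$ are positive constants that depend on $V$ and $\mathcal S$ only. They do not depend on the alphabets or on the sample size.

For each $S\in\mathcal S$ we observe $N$ draws from a law $P_S$ on $\mathcal X_S$, all draws being independent. The empirical laws are denoted by $\hat P_S$. The family $P=(P_S)$ is *compatible* if there is a law $q$ on $\Theta$ with margins $q_S=P_S$. With $D$ the Kullback–Leibler divergence and TV the total variation distance, put

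$$
K(P)=\min_q\frac1k\sum_S D(P_S\|q_S),\qquad \Delta(P)=\min_q\sum_S \mathrm{TV}(P_S,q_S).
$$

Pinsker's inequality gives $K\ge2\Delta^2/k^2$. The statistic delivered by the ML estimate is $\hat K=K(\hat P)$.

*Remark 1.* Berrett & Samworth (2023) use the index $R$, the least $r$ for which $P_S\ge(1-r)q_S$ for all $S$ and some $q$. We have $\Delta/k\le R\le\Delta$. For the second inequality, retain $\theta\sim q$ with probability $\prod_S\min\{1,P_S(\theta_S)/q_S(\theta_S)\}$. Our rates for $\Delta$ therefore also hold for $R$.

The *boundary* $\partial\mathcal A$ of $\mathcal A\subset\mathcal S$ is the set of variables that occur both in a pattern of $\mathcal A$ and in a pattern outside $\mathcal A$. Consider a tree whose nodes are the patterns. An edge $e=\{S,T\}$ splits $\mathcal S$ into two parts, and we write $\partial e$ for their boundary. Always $S\cap T\subset\partial e$, and we call $e$ *exact* if equality holds. Define

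$$
M=\min_{\text{trees}}\max_e|\mathcal X_{\partial e}|,\qquad
M_0=\min_{\text{trees}}\ \max_{e\text{ not exact}}|\mathcal X_{\partial e}|,\qquad
I=\max_{S\ne T}|\mathcal X_{S\cap T}|,
$$

where an empty maximum is 1. For any two patterns, $S\cap T\subset\partial e$ for every edge $e$ on the path between them. It follows that

$$
M=\max(M_0,I). \tag{1}
$$

The case $M_0=1$ is that of Vorob'ev (1962), in which agreement on overlaps already implies compatibility.

Small trees will give good tests. To describe what prevents a small tree, replace each variable $v$ by $\lfloor\log_2|\mathcal X_v|\rfloor$ variables with values $\pm1$, called *bits*, that belong to the same patterns as $v$. Two bits are *adjacent* if some pattern contains both. A *linkage of order $r$* consists of disjoint connected sets of bits $B_0,B_0',B_1,\dots,B_{r-1}$ such that

- some pattern $S$ meets $B_0,B_1,\dots,B_{r-1}$;
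- some pattern $T$ meets $B_0',B_1,\dots,B_{r-1}$;
- some pattern meets both $B_0$ and $B_0'$ (such patterns are called *crossing*);
- no pattern meets all $r+1$ sets.

**Lemma 1**
*For every integer $r$ with $k+1\le r\le\log_2M_0-|V|$ there is a linkage of order $r$.*

The first theorem concerns estimation of the distance to the model. Note that $\hat K$ is computed without reference to any tree.

**Theorem 1**
*(a) For all $P$ and $N$ we have $K(P)\le\log k$ and*

$$
E|\hat K-K(P)|\le C\left\{\frac MN\log\Big(2+\frac NM\Big)+\Big(\frac{K(P)}N\Big)^{1/2}\right\}.
$$

*(b) If $M\ge C$ and $N\le cM/\log M$, then every estimator $\tilde K$ satisfies $\sup_PE|\tilde K-K(P)|\ge c$.*

Testing can be easier than estimation. Let $\epsilon^*(N)$ be the infimum of those $\epsilon>0$ for which some test rejects with probability at most $1/3$ when $P$ is compatible, and with probability at least $2/3$ when $\Delta(P)\ge\epsilon$.

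We use the following result of Chan *et al.* (2014). For two unknown laws on $n\ge2$ points, the sample size necessary and sufficient to distinguish equality from distance at least $\epsilon$, with error probabilities $1/3$, has order

$$
\max\{n^{2/3}\epsilon^{-4/3},\ n^{1/2}\epsilon^{-2}\}. \tag{2}
$$

A majority vote reduces the error probabilities to $1/(10k)$ at the cost of a constant factor.

*The test*

*Step 1:* choose a tree attaining $M_0$ and delete its exact edges. This divides $\mathcal S$ into parts $\mathcal S_i$.

*Step 2:* for each deleted edge $\{S,T\}$, apply the two-sample test, with error probabilities $1/(10k)$, to the margins of $P_S$ and $P_T$ on $S\cap T$.

*Step 3:* for each part compute $\Delta_i(\hat P)$, where $\Delta_i$ is defined like $\Delta$ with the sum restricted to $\mathcal S_i$.

*Step 4:* reject if a test in step 2 rejects, or if $\Delta_i(\hat P)>10k^3(M_0/N)^{1/2}$ for some $i$.

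**Theorem 2**
*Suppose that two of the patterns overlap, and put*

$$
\rho_0=(M_0/N)^{1/2},\qquad \rho_1=I^{1/2}N^{-3/4}+I^{1/4}N^{-1/2}.
$$

*Then, for all alphabets and all $N$,*

$$
c\left\{\frac{\min(1,\rho_0)}{(1+\log M_0)^{3k+2}}+\min(1,\rho_1)\right\}\le\epsilon^*(N)\le C(\rho_0+\rho_1).
$$

*The upper bound is achieved by the test above.*

## 3. Examples

*Contingency tables*

Table 1 lists some designs in which every variable has $\gamma$ levels. In each case a star-shaped tree attains $M$. In the last three rows $M>I$, so that $M_0=M$ by (1).

Table 1. *The quantities in theorem 2 for four designs ($d\ge3$)*

| Patterns | Largest table | $M_0$ | $I$ |
|---|---|---|---|
| $\{1,2\},\{2,3\}$ | $\gamma^2$ | $1$ | $\gamma$ |
| A cycle of $d$ pairs | $\gamma^2$ | $\gamma^2$ | $\gamma$ |
| $\{1,\dots,d\}$ and $\{0,1\},\dots,\{0,d\}$ | $\gamma^d$ | $\gamma^2$ | $\gamma$ |
| All $(d-1)$-subsets of $d$ variables | $\gamma^{d-1}$ | $\gamma^{d-1}$ | $\gamma^{d-2}$ |

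In the third design, of the order of $\gamma^2$ observations suffice to detect a fixed distance. At that sample size almost all cells of the largest table are empty.

For the triangle $\{1,2\},\{1,3\},\{2,3\}$ with alphabet sizes $\gamma_1\ge\gamma_2\ge\gamma_3$, we get $M_0=\gamma_1\gamma_3$. Thus $\rho_0=(\gamma_1\gamma_3/N)^{1/2}$, and the middle alphabet plays no role. The case $\gamma_3=2$ agrees with Berrett & Samworth (2023).

*The Aspect problem*

An $\alpha\times\beta\times\gamma$ Bell-type experiment has $\alpha\ge2$ players, each with $\beta\ge2$ settings and $\gamma$ outcomes. There is one variable $(i,x)$ for each player $i$ and setting $x$. A pattern selects one setting for each player, so $k=\beta^\alpha$. Compatibility is local realism, and $K(P)$ is the statistical strength for uniformly chosen settings.

Here $I=\gamma^{\alpha-1}$ and $M=M_0=\gamma^\alpha$. A star gives $M\le\gamma^\alpha$. Conversely, a boundary that separates the all-1 setting from the all-2 setting must meet each of the $\alpha$ disjoint pairs $\{(i,1),(i+1,2)\}$, with $i$ read modulo $\alpha$.

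Theorem 2 allows alternatives that no physical system can produce, and one might hope that quantum laws are easier to detect. The next theorem shows that they are not. It also has a smaller logarithmic gap.

**Theorem 3**
*Fix $\alpha,\beta\ge2$. There are $\gamma_0$ and $\sigma_0>0$ such that the following holds for $\gamma\ge\gamma_0$ and $0<\sigma\le\sigma_0$, with $N$ runs for each joint setting.*

*(a) The test that rejects local realism when $\hat K>3\gamma^\alpha/N$ has level at most $1/3$. If $N\ge C\gamma^\alpha/\sigma$, it has power at least $2/3$ against every $P$ with $K(P)\ge\sigma$.*

*(b) If $N\le c\gamma^\alpha/(\sigma\log\gamma)$, no test of level $1/3$ has power $2/3$ against all quantum laws with $K(P)\ge\sigma$. This remains true if the players share only one maximally entangled pair of qubits and classical randomness.*

When the quantum law is known in advance, of the order of $1/\sigma$ runs are enough (Van Dam *et al.*, 2005). In the worst case, not knowing it costs a factor between $\gamma^\alpha/\log\gamma$ and $\gamma^\alpha$.

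## 4. Discussion

The difficulty of checking a mixture model for incomplete tables is governed by cuts between the patterns. Neither the number of mixture weights nor the number of cells determines it. A cut that is visible in full from both sides costs a two-sample test. The remaining cuts, chosen as economically as possible, cost almost as much as estimating a table of the same size.

The results have limitations. The sample sizes are equal, the constants depend on the patterns, and we have not closed the logarithmic gaps. In theorem 2 the logarithms multiply the separation, so the lower bound involving $M_0$ does not give the sample size at a separation that stays fixed as the tables grow. Theorem 3 does give this, up to $\log\gamma$, for the Aspect problem. We make no claim about computing time.

## Appendix

### Proof of lemma 1

Regard the patterns as sets of bits. Let $r^*$ be the largest order of a linkage, or 0 if there is none. We show by induction on the number of patterns that *there is a tree in which every edge is exact or has at most $r^*$ bits in its boundary*. For one pattern there is nothing to prove.

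Suppose first that $\partial\mathcal A=S\cap T$ for some $\mathcal A$ with $S\in\mathcal A$ and $T\notin\mathcal A$. A pattern outside $\mathcal A$ meets $\bigcup\mathcal A$ only within $S$. Hence a linkage for $\mathcal A$ is also a linkage for $\mathcal S$, and the same holds for the complement of $\mathcal A$. Take the trees that the induction hypothesis provides for the two families, and join them by the exact edge $\{S,T\}$. The boundaries of the old edges do not change, because $\partial\mathcal A$ lies in both $S$ and $T$.

Now suppose that there is no such $\mathcal A$. Put

$$
\lambda(S,T)=\min\{|\partial\mathcal A|:S\in\mathcal A,\ T\notin\mathcal A\},\qquad \lambda^*=\max_{S\ne T}\lambda(S,T).
$$

The function $\mathcal A\mapsto|\partial\mathcal A|$ is symmetric and submodular. Every such function has a Gomory–Hu tree (Gomory & Hu, 1961; Goemans & Ramakrishnan, 1995), that is, a tree on $\mathcal S$ with $|\partial e|=\lambda(S,T)$ for each edge $e=\{S,T\}$. So it suffices to find a linkage of order $\lambda^*$.

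By Menger's theorem, $\lambda(S,T)$ is the largest number of disjoint paths of bits from $S$ to $T$. To see that the theorem applies, note that each $\partial\mathcal A$ in the minimum meets all these paths. Conversely, let a set $Q$ of bits meet all of them, and let $W$ be the set of bits reachable from $S\setminus Q$ without entering $Q$. Then $S$ and the patterns meeting $W$ form a family $\mathcal A$ with $T\notin\mathcal A$ and $\partial\mathcal A\subset Q$.

Choose $S\ne T$ and $\lambda^*$ disjoint paths from $S$ to $T$ so that the total number $m$ of edges in the paths is minimal over all such choices. If $m=0$, then $|S\cap T|\ge\lambda^*$, and a minimizing $\mathcal A$ has $\partial\mathcal A=S\cap T$. This was excluded, so $m>0$.

No third pattern $U$ meets all the paths. Otherwise, cutting each path at a bit of $U$ would give systems for $(S,U)$ and $(U,T)$ with $m$ edges together, whereas each has at least $m$ edges.

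Take a path with at least one edge. By minimality only its first bit lies in $S$, and only its last bit lies in $T$. Let $B_0$ consist of its first bit and $B_0'$ of the rest, and let the other paths be $B_1,\dots,B_{\lambda^*-1}$. This is a linkage, and the induction is complete.

The tree just obtained shows that $M_0\le2^{r^*+|V|}$, so $r^*\ge r$. In a linkage of order $r^*$, select for every crossing pattern a set $B_i$, $i\ge1$, that it misses. At most $k$ sets are selected. Discarding unselected sets $B_i$ reduces the order to $r$. ∎

### Lemma 2

*Given a tree on a family of patterns, and a law $\mu^S$ on $\Theta$ for each pattern, there is a law $q$ such that for every $S$*

$$
\mathrm{TV}(q_S,\mu^S_S)\le\sum_{e=\{U,W\}}\mathrm{TV}(\mu^U_{\partial e},\mu^W_{\partial e}).
$$

*Proof.* Generate $\theta^S\sim\mu^S$ successively along the tree, using on each edge $e$ a maximal coupling of the coordinates in $\partial e$. The sum bounds the probability that some coupling fails. A variable common to two patterns lies in $\partial e$ for every edge between them. So, if no coupling fails, there is a $\theta$ with $\theta_S=\theta^S_S$ for all $S$. Define $\theta$ arbitrarily otherwise, and let $q$ be its law. ∎

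### Lemma 3

*For each $\eta>0$ there is a $\Lambda\ge10$ with the following property. For every integer $L\ge1$ there are laws $\pi_0,\pi_1$ on $[0,Z]$, where $Z=\Lambda L^2$, that have the same first $L$ moments and satisfy*

$$
\pi_0(X\ge1)=1,\quad E_{\pi_0}X\le1+\eta,\quad \pi_1(X=0)\ge\tfrac25,\quad \pi_1(X=2)\ge\tfrac25.
$$

*Proof.* Take the nodes $0,1,2$ and $z_i=\Lambda i^2$, $1\le i\le L$. Give node $x$ the weight

$$
\omega(x)=\prod_i(-z_i)\Big/\prod_{x'\ne x}(x-x').
$$

This signed measure is a multiple of a divided difference, so it annihilates polynomials of degree at most $L$. We have

$$
\omega(0)=\tfrac12,\qquad \omega(1)=-\prod_i(1-1/z_i)^{-1},\qquad \omega(2)=\tfrac12\prod_i(1-2/z_i)^{-1},
$$

$$
|\omega(z_i)|=\frac{1}{(z_i-1)(z_i-2)}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac2{(z_i-1)(z_i-2)}.
$$

As $\Lambda\to\infty$ we get $\omega(1)\to-1$, $\omega(2)\to1/2$ and $\sum_iz_i|\omega(z_i)|\to0$, uniformly in $L$. Let $\pi_1$ and $\pi_0$ be the normalized positive and negative parts of $\omega$. ∎

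### Lemma 4

*Let $X=(X_1,\dots,X_n)$ have independent coordinates, all with law $\pi_0$ or all with law $\pi_1$, where $L\ge\log(100n)$. Let $P(X)$ be obtained by normalizing measures $\mu_S(X)$. Assume that under either prior, with probability at least $0.99$, all these measures have mass at least $1/2$.*

*Put $N'=800kN$. Suppose that independent Poisson samples with intensities $N'\mu_S(X)$ can be generated, without knowledge of $X$, from counts $Y_{ju}$. Given $X$, these counts are independent Poisson variables with means $m_u+h_uX_j$, which are non-negative for $X_j\in[0,Z]$. Assume that*

$$
Z\sum_u|h_u|\le L/25, \tag{3}
$$

*or that all $m_u$ are positive and*

$$
Z^2\sum_uh_u^2/m_u\le L/25. \tag{4}
$$

*If $P(X)$ lies in a null hypothesis with $\pi_0$-probability at least $0.95$, and in an alternative with $\pi_1$-probability at least $0.95$, then no test based on $N$ observations per pattern has level $1/3$ and power $2/3$.*

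*Proof.* Let $p_x$ be the law of $(Y_{ju})_u$ when $X_j=x$. We claim that its mixtures over $\pi_0$ and $\pi_1$ are at distance at most $e^{-L}$.

Differentiating a Poisson mass function with respect to its mean amounts to taking a first difference. So the $i$th derivative of $x\mapsto p_x$ has $\ell_1$-norm at most $(2\sum_u|h_u|)^i$. The Taylor polynomial of degree $L$ has the same integral under both priors. Under (3), the remainder has norm at most $(2L/25)^{L+1}/(L+1)!\le e^{-L}$.

Under (4), put $H=\sum_uh_u^2/m_u$. Then $\sum p_xp_{x'}/p_0=e^{Hxx'}$. By the Cauchy–Schwarz inequality, the squared $\ell_1$-distance between the mixtures is at most

$$
\sum_{i>L}\frac{H^i}{i!}\big(E_{\pi_1}X^i-E_{\pi_0}X^i\big)^2\le\sum_{i>L}(e/25)^i\le e^{-2L}.
$$

This proves the claim. The two laws of all the counts are therefore at distance at most $ne^{-L}\le0.01$.

By Chebyshev's inequality, under either prior all Poisson samples contain at least $N$ points with probability at least $0.98$. Given $X$ and their sizes, they are independent samples from $P(X)$. So the rejection probabilities of any test under the two priors differ by at most $0.05$. A test with level $1/3$ and power $2/3$ would make them differ by at least $0.25$. ∎

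We record two observations for the lower bounds. First, identify the bit strings of a variable $v$ with a subset of $\mathcal X_v$. If $P$ lives on bit strings, sending all other values to a fixed string does not increase $\mathrm{TV}(P_S,q_S)$. In bounding $\Delta(P)$ from below we may thus assume that $q$ lives on bit strings too.

Secondly, suppose that disjoint connected sets of bits are given, and that under each $P_U$ the bits of $U$ that lie in the same set are equal. For any $q$, put $\Delta_q=\sum_U\mathrm{TV}(P_U,q_U)$. A set that is not constant contains two adjacent unequal bits, and these lie in a common pattern. Hence

$$
q(\text{some set is not constant})\le\Delta_q. \tag{5}
$$

Under $q$, we define the *value* of a set as that of one fixed bit in it.

### Proof of theorem 1

(a) Let $\mathcal G$ be the class of families $g=(g_S)$ of non-negative functions with $\sum_Sg_S(\theta_S)\le k$ for all $\theta$. Let $q^0$ attain $K(P)$, and put $\ell_S=P_S/q^0_S$, with $0/0=0$. Differentiation in the direction of a Dirac measure shows that $\ell\in\mathcal G$; compare lemma 1 of Groeneboom *et al.* (2008). In particular $\ell_S\le k$, so $K(P)\le\log k$. Together with Jensen's inequality this gives, for every $P$,

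$$
K(P)=\max_{g\in\mathcal G}\frac1k\sum_S\int\log g_S\,\mathrm dP_S. \tag{6}
$$

Put $K^\circ=k^{-1}\sum_S\int\log\ell_S\,\mathrm d\hat P_S$. Then $K^\circ\le\hat K$ and $EK^\circ=K(P)$. Since $x\log^2x\le C(x\log x-x+1)$ on $[0,k]$, we have

$$
\operatorname{Var}K^\circ\le CK(P)/N. \tag{7}
$$

To bound $\hat K-K^\circ$, choose a root in a tree attaining $M$, and fix $g\in\mathcal G$. For a pattern $S$ other than the root, let $e(S)$ be the edge to its parent, and let $\mathcal D_S$ consist of $S$ and its descendants. Define

$$
f_S(\theta)=\max\Big\{\sum_{U\in\mathcal D_S}g_U(\theta'_U):\ \theta'_{\partial e(S)}=\theta_{\partial e(S)}\Big\}\in[0,k].
$$

At the root put $f_S=k$.

If $U$ is a child of $S$, the variables of $\mathcal D_U$ outside $\partial e(U)$ occur in no pattern outside $\mathcal D_U$. They can be optimized separately for the different children, without changing $\theta_S$ or $\theta_{\partial e(S)}$. Therefore

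$$
g_S(\theta_S)+\sum_{U\text{ child of }S}f_U(\theta)\le f_S(\theta).
$$

Let $m=\lceil N/M\rceil$, and round each $f_S$ up to a function $f_S'$ whose values are multiples of $1/m$. Put

$$
\tilde g_S(y)=\min_{\theta:\,\theta_S=y}\Big\{f'_S(\theta)-\sum_{U\text{ child of }S}\big(f'_U(\theta)-1/m\big)\Big\}.
$$

Then $\tilde g_S\ge g_S$, and by telescoping $\sum_S\tilde g_S(\theta_S)\le k(1+1/m)$. As $g$ ranges over $\mathcal G$, at most $(km+1)^{(k-1)M}$ families $\tilde g$ occur.

Apply (6) to $\hat P$, and use $\int(\tilde g_S/\ell_S)\,\mathrm dP_S\le\int\tilde g_S\,\mathrm dq_S^0$. The inequality of arithmetic and geometric means gives

$$
Ee^{kN(\hat K-K^\circ)}\le\sum_{\tilde g}\prod_S\Big(\int\tilde g_S\,\mathrm dq^0_S\Big)^N\le(km+1)^{(k-1)M}(1+1/m)^{kN}.
$$

By Jensen's inequality, $E(\hat K-K^\circ)\le(M/N)\log(km+1)+1/m$. With (7), this proves (a).

(b) Let $r=\lfloor\log_2M\rfloor-|V|$ and $n=2^r$. There are patterns $S\ne T$ and $r$ disjoint connected sets of bits, each meeting both $S$ and $T$. If $M=I$, take single bits of a largest overlap. Otherwise $M=M_0$ by (1), and we take $B_0\cup B_0',B_1,\dots,B_{r-1}$ from lemma 1.

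For a law $p$ on $\{\pm1\}^r$, define $q[p]$ by drawing $w\sim p$, giving the value $w_i$ to all bits in the $i$th set, and setting all other bits to 1. Let $p^0$ be uniform. Put $P_S=q[p]_S$, and $P_U=q[p^0]_U$ for $U\ne S$.

Using $q[(p+p^0)/2]$ and $\log x\le x-1$, we get $K(P)\le\mathrm{TV}(p,p^0)$. In the other direction, compare the law of the values under any $q$ with $p$ through $S$, and with $p^0$ through $T$. By (5), $\mathrm{TV}(p,p^0)\le3\Delta_q$. Hence

$$
\frac{2}{9k^2}\mathrm{TV}(p,p^0)^2\le K(P)\le\mathrm{TV}(p,p^0).
$$

Apply lemma 3 with $\eta=1/(8100k^2)$ and $L=r+5$. Let $p$ be the normalization of the weights $X_w/n$, defined arbitrarily if they all vanish, and let $\bar X$ be their sum.

Under $\pi_0$ we have $\mathrm{TV}(p,p^0)\le\bar X-1$. By Markov's inequality, $K(P)\le1/(81k^2)$ with probability at least $0.99$.

Under $\pi_1$ and for large $n$, with probability at least $0.99$, at least a third of the $X_w$ equal 0 and at least a third equal 2. Then $\bar X\ge1/2$ and $K(P)\ge2/(81k^2)$.

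The only counts that depend on $X$ have means $N'X_w/n$. So (3) holds when $N\le cM/\log M$. An estimator with risk at most $1/(486k^2)$ would yield a test between the two ranges of $K$ with level $1/3$ and power $2/3$. This contradicts lemma 4. ∎

### Proof of theorem 2

*Upper bound.* Suppose that $P$ is compatible. The sample for $S$ can be regarded as the projection of $N$ draws from one law on $\Theta$, the same law for every $S$. Let $\mu^S$ be the empirical law of these complete draws.

For an edge $e=\{U,W\}$ within a part, we have $E\,\mathrm{TV}(\mu^U_{\partial e},\mu^W_{\partial e})\le\rho_0$. Boundaries computed within the part can only be smaller, so lemma 2 gives $E\Delta_i(\hat P)\le k^2\rho_0$. By Markov's inequality and a union bound, the test has level at most $1/5$.

For general $P$, apply lemma 2 to the whole tree, taking for $\mu^S$, $S\in\mathcal S_i$, one law that attains $\Delta_i(P)$. Edges within parts contribute nothing. An exact edge $\{S,T\}$ between parts $i$ and $j$ contributes at most $\Delta_i+\Delta_j+\tau_{ST}$, where $\tau_{ST}$ is the distance between the margins of $P_S$ and $P_T$ on $S\cap T$. Thus

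$$
\Delta(P)\le C\big(\max_i\Delta_i(P)+\max\tau_{ST}\big).
$$

If $\Delta(P)$ exceeds a large multiple of $\rho_0+\rho_1$, one of two things happens.

- Some $\tau_{ST}$ exceeds a large multiple of $\rho_1$. Then step 2 rejects with probability at least $2/3$, by (2).
- Some $\Delta_i(P)$ exceeds a large multiple of $\rho_0$. Convexity gives $E\Delta_i(\hat P)\ge\Delta_i(P)$. One observation changes $\Delta_i(\hat P)$ by at most $1/N$, so the Efron–Stein inequality bounds its variance by $k/N\le k\rho_0^2$. By Chebyshev's inequality, step 4 rejects with probability at least $2/3$.

*The lower bound involving $\rho_1$.* Let $S,T$ attain $I$, and let $p,p'$ be laws on $\mathcal X_{S\cap T}$. Extend both to $\Theta$ by giving the other variables fixed values. Let $P_T$ be the margin of $p'$, and let all other $P_U$ be margins of $p$.

Then $P$ is compatible if $p=p'$, and always $\Delta(P)\ge\mathrm{TV}(p,p')$. The data can be simulated from $kN$ draws from each law. So (2) gives $\epsilon^*\ge c\min(1,\rho_1)$.

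This also covers the $\rho_0$ term when $M_0$ is bounded. From now on $M_0$ is large.

*The lower bound involving $\rho_0$: construction.* Take a linkage of order $r=\lfloor\log_2M_0\rfloor-|V|$. Use lemma 3 with $\eta=2^{-k-5}$ and $L=r+5$. Let $b$ be the least integer with

$$
2^b\ge(Z/\eta)^2\{r+\log(100k)\}.
$$

Then $2^b\le Cr^5$.

Say that a pattern *misses* $i\in\{1,\dots,r-1\}$ if it does not meet $B_i$. Start a set $H$ by including one missed index for each crossing pattern. As long as some crossing pattern misses between 1 and $b-1$ indices outside $H$, add these indices to $H$. Each pattern causes at most one such addition, so $|H|\le kb$.

Let $J$ be the set of remaining indices, and let $n=2^{|J|}\ge cM_0r^{-5k}$. Every crossing pattern misses an index in $H$, and it misses either no index of $J$ or at least $b$ of them.

Give all bits in $B_0,B_0',B_i$ the values $w_0,w_0',w_i$ respectively, and set all other bits to 1. Write $z=(w_i)_{i\in J}$ and $\chi=\prod_{i\in H}w_i$. For arrays $y=(y_z)$ and $d=(d_z)$, let $q[y,d]$ be the signed measure with weights

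$$
2^{-r-1}\{1+y_z\chi w_0+(1-d_z)w_0w_0'\}. \tag{8}
$$

It is a probability measure if $|y_z|\le d_z\le1$ for all $z$. Its margins have the following properties.

- On a non-crossing pattern the margin does not depend on $d$. It is a probability measure whenever $|y|\le1$.
- On a crossing pattern $U$ the term containing $\chi$ sums to zero. The margin depends only on $E_Ud$, where $E_U$ averages over the coordinates of $z$ that $U$ misses.

So for $|y|\le1$ and a constant $d_0\in[0,1]$, the margins of $q[y,d_0]$ form a family $P$ of probability laws, even when (8) takes negative values. Put

$$
t=Z^{-1}\min\Big\{\frac12,\Big(\frac{nL}{100kN'}\Big)^{1/2}\Big\}.
$$

We choose $y$ and $d_0$ according to two cases.

- *Case 1: some crossing pattern $U_0$ misses no index of $J$.* Take $y_z=\frac12+t(1-X_z)$ and $d_0=\frac12$.
- *Case 2: every crossing pattern misses at least $b$ indices of $J$.* Take $y_z=t(1-X_z)$ and $d_0=t/16$, and let $U_0$ be any crossing pattern.

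*Compatibility under $\pi_0$.* In case 1 we have $0\le y_z\le d_0$, so $q[y,d_0]$ is itself a probability measure.

In case 2, each value of $E_U|y|/t$ is an average of at least $2^b$ independent variables in $[0,Z]$ with mean at most $\eta$. By Hoeffding's inequality and the choice of $b$, with probability at least $0.99$ we have $E_U|y|\le2t\eta$ everywhere, for all crossing $U$. On this event put

$$
d=d_0+\prod_{U\text{ crossing}}(\mathrm{Id}-E_U)\,|y|.
$$

The $E_U$ are commuting projections, so $E_Ud=d_0$ for every crossing $U$. Hence $q[y,d]$ has margins $P$.

Expanding the product gives $|y|$ and fewer than $2^k$ further terms, each of absolute value at most $2t\eta$. Since $2^{k+1}t\eta=d_0$, we get $|y|\le d\le|y|+2d_0\le1$. So $q[y,d]$ is a probability measure, and $P$ is compatible.

*Incompatibility under $\pi_1$.* Let $\phi(z)$ be the indicator of $X_z=0$. With probability at least $0.99$, its average over $z$ is at least $1/3$. Put $\xi=\phi$ in case 1 and $\xi=1$ in case 2. For all values of the sets,

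$$
\phi(z)\chi w_0-\phi(z)\chi w_0'\le\xi(z)(1-w_0w_0').
$$

The three terms can be read from the patterns $S$, $T$ and $U_0$, and they are bounded in absolute value by 1, 1 and 2. Their expectations under $P_S$, $P_T$ and $P_{U_0}$ are $n^{-1}\sum_z\phi(z)y_z$, $0$ and $d_0n^{-1}\sum_z\xi(z)$.

By (5), replacing $P$ by any law $q$ changes each expectation by at most $4\Delta_q$ times its bound. In both cases it follows that

$$
16\Delta(P)\ge\frac1n\sum_z\{\phi(z)y_z-d_0\xi(z)\}\ge t/4.
$$

*Conclusion.* Only patterns that meet $B_0$ but not $B_0'$ can have laws depending on $X$. Their samples can be generated from draws of $(w_0,w_1,\dots,w_{r-1})$, for which $(z,\chi w_0)$ is sufficient.

Thus lemma 4 applies with at most $2k$ counts for each $z$, having means $N'(1\pm y_z)/(2n)$. Here $m_u\ge N'/(8n)$ and $|h_u|=N't/(2n)$. The left side of (4) is at most $4kN't^2Z^2/n\le L/25$. Therefore

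$$
\epsilon^*\ge t/64\ge c\,r^{-2}\min\{1,(n/N)^{1/2}\}\ge c\,r^{-2-5k/2}\min(1,\rho_0).\qquad∎
$$

### Proof of theorem 3

(a) Under local realism, $\hat K\le k^{-1}\sum_SD(\hat P_S\|P_S)$. Bounding $D$ by the $\chi^2$-divergence gives $E\hat K\le\gamma^\alpha/N$, and Markov's inequality gives the level. The statement about power follows from $\hat K\ge K^\circ$, (7) and Chebyshev's inequality.

(b) *Construction.* Let $\nu=\lfloor(\gamma-1)/2\rfloor$ and $n=\nu^\alpha$. We use outcomes consisting of a label in $\{1,\dots,\nu\}$ and a sign, together with one further outcome $*$. Settings $3,\dots,\beta$ are treated as setting 2. The first two players are Alice and Bob.

For $z\in\{1,\dots,\nu\}^\alpha$, define two quantum laws $Q_z^+$ and $Q_z^-$ as follows.

- Alice reports label $z_1$ at setting 1 and label $z_2$ at setting 2.
- Bob reports label $z_2$ at setting 1 and label $z_1$ at setting 2.
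- Player $i\ge3$ always reports label $z_i$ and sign $+1$.

The signs of Alice and Bob are unbiased. Their correlations $C_{xy}$ at settings $(x,y)$ are

$$
C_{12}=C_{21}=12/13,\qquad C_{11}=-C_{22}=\pm5/13.
$$

These correlations come from a maximally entangled pair of qubits, on which measurements at angles $u$ and $v$ in a suitable plane have correlation $\cos(u-v)$. Alice uses the angles $0,\pi/2$ and Bob uses $\pi/2-\vartheta,-\vartheta$, where $\vartheta=\pm\arcsin(5/13)$.

Use lemma 3 with $\eta=1/10$ and $L=\lceil\log(100n)\rceil$. Let $Q_*$ be the law under which everyone reports $*$. For $0<t\le1$, let $P$ be the normalization of

$$
\mu=Q_*+\frac tn\sum_z\big(X_zQ_z^++Q_z^-\big).
$$

This law can be produced with shared randomness and one pair of qubits. The summand for $z$ has mass $a_z=X_z+1$. Its unnormalized correlations are $C_{12}=C_{21}=12a_z/13$ and $C_{11}=-C_{22}=5(X_z-1)/13$.

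*Local realism under $\pi_0$.* Call a set of labels $z$ in which only $z_2$ varies a *line*. Since $Z=O(\log^2\gamma)$, Hoeffding's inequality shows that, with probability tending to one as $\gamma\to\infty$, the average of $X_z-1$ over every line is at most $1/5$.

As $a_z\ge2$, we can then choose numbers $e_z$ with

$$
\tfrac{10}{13}(X_z-1)\le e_z\le a_z,\qquad \sum_{z\in\text{line}}e_z=\sum_{z\in\text{line}}a_z/13\quad\text{for every line}.
$$

In the summand for $z$, replace $C_{12}$ by $a_z-e_z$. At settings $(1,2)$ nobody reports $z_2$, so $\mu$ does not change.

By Fine (1982), a family for two players with two settings and unbiased signs, of mass $a$, is compatible if and only if

$$
|C_{11}-C_{22}|+|C_{12}+C_{21}|\le2a\quad\text{and}\quad|C_{11}+C_{22}|+|C_{12}-C_{21}|\le2a.
$$

Each modified summand satisfies both inequalities. Hence $P$ obeys local realism.

*Strength under $\pi_1$.* With probability tending to one, the average of $|X_z-1|$ is at least $2/3$ and the average of $a_z$ is at most $2.2$. Assume that both hold.

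Fix setting 1 for players $3,\dots,\alpha$. For outcomes $o,o'$, form $z$ from the label of $o$, the label of $o'$ and the labels of these other players. Let $F(o,o')$ be $\operatorname{sign}(X_z-1)$ times the product of the signs of $o$ and $o'$. Put $F=0$ if one of the outcomes involved has no label.

For any outcomes $o_1,o_2$ of Alice and $o_1',o_2'$ of Bob at their two settings,

$$
F(o_1,o_1')-F(o_2',o_2)-2\cdot1\{o_1\ne o_2'\}-2\cdot1\{o_2\ne o_1'\}\le0.
$$

Let $f_S$ denote these four terms, attached to their four patterns, and put $f_S=0$ for all other patterns. Then

$$
\sum_S\int f_S\,\mathrm d\mu_S=\frac t{13n}\sum_z\big(10|X_z-1|-2a_z\big)\ge\frac t6,\qquad \sum_S\int f_S^2\,\mathrm d\mu_S\le22t.
$$

The family $g_S=1+f_S/264$ belongs to $\mathcal G$, and each $\mu_S$ has the same mass, which is at most $3.2$. By (6) and the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain $K(P)\ge t/(11000k)$. Take $\sigma_0=1/(11000k)$ and $t=\sigma/\sigma_0$, so that $K(P)\ge\sigma$.

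*Conclusion.* Poisson samples from $N'\mu$ can be generated from counts indexed by $z$, the pattern and the two signs, together with counts of the outcome $(*,\dots,*)$ that do not depend on $X$. For each $z$ we have $\sum_u|h_u|=kN't/n$. So (3) holds when $N\le c\gamma^\alpha/(\sigma\log\gamma)$, and lemma 4 completes the proof. ∎
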